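# Large Deviations of Switching Diffusions with Shared Clocks: Many-Body BBP Transition and Collective Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Brownian particles whose diffusivities are redrawn, at the rings of Poisson clocks, from a law on $[0,D_{\max}]$ that vanishes like $(D_{\max}-D)^\nu$, with $\nu>0$. A clock may be private to one particle or shared by several. Shared clocks may overlap in any way that leaves all particles equivalent. For one particle, the generating function of the displacement is known to have a Baik–Ben Arous–Péché (BBP) transition, which is first order only if $\nu>1$. We prove that, for the total displacement of the coupled system, the BBP secular equation survives as an inequality. Consequently, the transition is first order whenever sharing moves the critical point. The jump has an explicit lower bound in terms of this shift, independent of $N$ and of the geometry. When clocks shared by $m$ particles are added to private ones, arbitrarily weak sharing has this effect if $\nu>1-1/m$. If $\nu<1-1/m$, the transition is continuous below a positive sharing rate and first order above it. For nearest-neighbour pairs on $\mathbb Z^d$, in every dimension, weak sharing gives a first-order transition exactly when $\nu\ge1/2$. Finally, for fixed $N$, a connected network of clocks and a shifted critical point, we describe the conditioned trajectories. In the coexistence phase, all particles stop switching during one and the same macroscopic time interval.

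## 1. Introduction

Particles that exert no force on one another can become strongly correlated if they respond to the same random events. This has been studied in detail for simultaneous resetting [3,4], for a common fluctuating diffusivity [5], and for the resetting of random batches of particles [6]. Large deviations lead to a further question. If each particle on its own has a dynamical phase transition, can a small rate of common events change the nature of that transition?

Switching diffusion is a natural setting for this question, because the one-particle problem is well understood. Guéneau, Majumdar and Schehr [1] computed its rate function. Guéneau, Schorlepp, Majumdar and Schehr [2] identified its singularity with a BBP transition [7,8] and with the condensation of the displacement into one interval between switches. They proposed, as an open direction, to study several switching diffusions coupled through a shared switching protocol.

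If the shared clocks act on disjoint groups, the problem reduces to a renewal equation for each group. The difficulty starts when the groups overlap, as the edges of a lattice do. No ring then renews the whole system (see also [6]), and the tilted generator is no longer a finite-rank perturbation of a solvable operator.

In this paper we treat arbitrary overlaps, assuming only that all particles play the same role. We find that the overlap order parameter of the BBP transition cannot be small in a fluid phase that owes its existence to sharing. Such a phase can therefore only end by a jump.

### 1.1 Definition of the model

Let $V$ be a set of $N$ particles with positions

$$dx_i=\sqrt{2D_i(t)}\,dB_i,\qquad x_i(0)=0,$$

where the $B_i$ are independent Brownian motions. Each nonempty set $e\subseteq V$ carries an independent Poisson clock of rate $r_e\ge0$. When it rings, the diffusivities $D_i$, $i\in e$, are redrawn independently from a density $W$ on $[0,D_{\max}]$. The initial values are also independent with law $W$, and

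$$W(D)\sim C_W(D_{\max}-D)^\nu\quad\text{as }D\uparrow D_{\max},\qquad \nu>-1 .$$

Throughout, the protocol is **homogeneous**: the rates are invariant under a group of permutations acting transitively on $V$. Examples are translation-invariant protocols on tori, and protocols in which a uniformly chosen batch of particles switches. A clock is *private* if $|e|=1$ and *shared* otherwise. We write

$$r=r_{\{i\}},\qquad \bar r=\frac1N\sum_e r_e=\sum_{e\ni i}\frac{r_e}{|e|}>0 .$$

The scaled cumulant-generating function (SCGF) of $X(t)=\sum_ix_i(t)$ is

$$\Psi(q)=\lim_{t\to\infty}\frac1{Nt}\log\mathbb E\,e^{qX(t)},\qquad q>0 .$$

We show in Sec. 2 that there is a $q_{\rm c}\in(0,\infty]$ such that $\Psi(q)$ exceeds $q^2D_{\max}-\bar r$ for $q<q_{\rm c}$ and equals it for $q\ge q_{\rm c}$. If $q_{\rm c}$ is finite, we set

$$y_-=\Psi'(q_{\rm c}^-),\qquad y_+=\Psi'(q_{\rm c}^+)=2q_{\rm c}D_{\max}.$$

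The transition is *first order* if $y_-<y_+$, and *continuous* otherwise.

A *thermodynamic limit* is a pointwise limit of $\Psi$ along homogeneous protocols with $N\to\infty$ and fixed $W,r,\bar r$. The quantities $q_{\rm c}$ and $y_\pm$ are then defined from the limit. Subsequential limits always exist. For finite-range protocols on $\mathbb Z^d$, the limit along growing tori exists by the usual subadditivity argument.

The notation $a\asymp b$ means that $a/b$ lies between two positive constants. The positive constants $c,C$ may change from line to line.

### 1.2 Summary of Refs. [1,2] and related work

Measure the Cauchy transform of $W$ from the upper edge, and define two values of the bias by

$$G(s)=\int\frac{W(D)\,dD}{s+D_{\max}-D},\qquad q_0^2=rG(0),\qquad q_1^2=\bar rG(0).$$

Here $G(0)$ is finite exactly when $\nu>0$. Without shared clocks one has $q_{\rm c}=q_0$, and below this point $\Psi$ solves the secular equation

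$$1=r\int\frac{W(D)\,dD}{r+\Psi(q)-q^2D}.\tag{1}$$

The transition is continuous for $0<\nu\le1$ and first order for $\nu>1$ [1,2]; see [8,9] for the random-matrix counterpart. Its order parameter is the squared overlap between the top eigenvector and the spike. Ref. [2] observes that this overlap is also the ratio of the biased switching rate to the bare one. This is the definition that we extend to many particles.

Renormalization and mean-field arguments have long predicted that a weak coupling can turn a continuous transition into a first-order one [10,11]. Rigorous proofs of first-order transitions often need a large parameter, such as the interaction range [12]. Our argument needs none. Its conclusion resembles the Aizenman–Newman discontinuity in long-range percolation [13], although the proof is different. For pair clocks, the value $\nu=1/2$ below is the Harris threshold known from disordered pinning models, where it comes from the intersection of two renewal processes [14]. To our knowledge, the order of the transition was not known for overlapping clocks.

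### 1.3 Outline and summary of main results

Section 2 maps the problem to coupled renewal processes and derives correlation inequalities. Our results are then as follows.

**Many-body BBP transition (Sec. 3).** Weight the trajectories on $[0,2t]$ by $e^{qX(2t)}$. Let $r_e\chi_e(q)$ be the limit, as $t\to\infty$, of the intensity with which the clock $e$ rings at time $t$. Put

$$r_{\rm eff}(q)=\sum_{e\ni i}\frac{r_e}{|e|}\,\chi_e(q)^{\,1-1/|e|}.$$

**Theorem 1.** *Consider any homogeneous protocol. For $0<q<q_{\rm c}$, the limits $\chi_e(q)$ exist and are positive, and*

$$1\le r_{\rm eff}(q)\int\frac{W(D)\,dD}{\bar r+\Psi(q)-q^2D}.\tag{2}$$

*If $\nu>0$, then $q_0\le q_{\rm c}\le q_1$. If moreover $q_{\rm c}>q_0$, the transition is first order, with*

$$y_+-y_-\ \ge\ \frac{2\bar r}{q_{\rm c}}\left(\frac{q_{\rm c}^2-q_0^2}{q_1^2-q_0^2}\right)^2.\tag{3}$$

*The last two assertions also hold in every thermodynamic limit.*

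Without shared clocks, (2) is an equality and reduces to (1).

**Phase diagram (Sec. 4).** Suppose that all shared clocks have the same size $m\ge2$, with rates $r_e=gJ_e$, where $\sum_{e\ni i}J_e=1$. We fix the geometry $(J_e)$ and vary the sharing rate $g$. Thermodynamic limits are taken along geometries for which $\Psi$ converges for all $q$ and $g$.

**Theorem 2.** *Let $\nu>0$ and $r>0$. For every such homogeneous geometry, and every thermodynamic limit, there is a $g_*\in[0,\infty)$ with the following properties.*

*(a) If $g>g_*$, then $q_{\rm c}>q_0$ and the transition is first order.*

*(b) If $0\le g<g_*$, then $q_{\rm c}=q_0$ and the transition is continuous, with $\Psi(q)-q^2D_{\max}+\bar r\asymp(q_0-q)^{1/\nu}$ as $q\uparrow q_0$.*

*(c) One has $g_*>0$ if $\nu<1-1/m$, and $g_*=0$ if $\nu>1-1/m$. If $\nu=1-1/m$, then $g_*=0$ at finite $N$, and also in limits along which $\max_eJ_e$ stays bounded away from zero.*

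*(d) Let $1-1/m<\nu<1$ and $\beta=1-m(1-\nu)$. As $g\downarrow0$,*

$$q_{\rm c}-q_0\asymp g^{\nu/\beta},\qquad y_+-y_-\asymp g^{(1-\nu)/\beta},$$

*with constants depending only on $W$, $r$ and $m$.*

*Table 1. Order of the transition for $r>0$. The last column holds in every dimension $d\ge1$.*

| edge exponent | independent particles [1,2] | nearest-neighbour pair clocks on $\mathbb Z^d$ |
|---|---|---|
| $-1<\nu\le0$ | no transition | no transition |
| $0<\nu<1/2$ | continuous | continuous for $g<g_*$, first order for $g>g_*$, with $g_*>0$ |
| $1/2\le\nu\le1$ | continuous | first order for every $g>0$ |
| $\nu>1$ | first order | first order |

**Collective condensation (Sec. 5).** A *run* is an interval between consecutive switches of one particle. A *pause* is an interval between consecutive rings in the whole system. Both notions include the first and last intervals of $[0,t]$. The protocol is *connected* if any two particles are joined by a chain of overlapping clocks of positive rate. Let $p(\cdot,t)$ be the density of $X(t)$, and set

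$$I(y)=\sup_{q>0}\,[qy-\Psi(q)],\qquad \nu_N=N(\nu+1)-1 .$$

**Theorem 3.** *Fix a connected homogeneous protocol with $N\ge2$, $\nu>0$ and $q_{\rm c}>q_0$. The following hold as $t\to\infty$. Statements about trajectories hold in probability, conditionally on $X(t)=Nyt$.*

*(a) Fluid phase, $0<y<y_-$. One has $p(Nyt,t)\asymp t^{-1/2}e^{-NtI(y)}$, and the longest run has length $O(\log t)$.*

*(b) Coexistence phase, $y_-<y<y_+$. One has $p(Nyt,t)\asymp t^{-\nu_N}e^{-NtI(y)}$. With $\theta=(y-y_-)/(y_+-y_-)$, the longest pause has length $\theta t+o(t)$, and every particle moves by $y_+\theta t+o(t)$ during it. All runs that do not contain this pause have length $o(t)$.*

*(c) Saturated phase, $y>y_+$. One has $p(Nyt,t)\asymp t^{-\nu_N-3/2}e^{-NtI(y)}$. The number of rings and the time spent outside the longest pause are both $O(1)$.*

Thus the condensate is common to all particles, even if no clock acts on more than two. The powers of $t$ are those of Ref. [2] with $\nu$ replaced by $\nu_N$. Two technical lemmas are proved in the appendices.

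## 2. Mapping to coupled renewal processes

### 2.1 The tilted generator

Put $\epsilon_i=D_{\max}-D_i$ and $E_A=\sum_{i\in A}\epsilon_i$. On $L^2(W^{\otimes N})$, let $P_A$ integrate out the variables in $A$. These operators are positivity-preserving orthogonal projections, and $P_AP_B=P_{A\cup B}$. With $z_e=r_e/q^2$, define

$$H_A=-E_A+\sum_{e\subseteq A}z_eP_e,\qquad Z_A(T)=\langle1,e^{TH_A}1\rangle,\qquad F_A=\sup\operatorname{spec}H_A .$$

For $A=V$ we drop the subscript, and write $H=-E+K$ and $f=F/N$.

Since $H_A\ge-E_A$, we have $F_A\ge0$. Positivity preservation gives $\langle\xi,e^{TH_A}\xi\rangle\le\|\xi\|_\infty^2Z_A(T)$. Bounded functions are dense, so $T^{-1}\log Z_A(T)\to F_A$.

Given the diffusivities, $X(t)$ is a centred Gaussian of variance $2\mathcal A$, where $\mathcal A=\int_0^t\sum_iD_i(s)\,ds$. The Feynman–Kac formula gives

$$\mathbb E\,e^{qX(t)}=e^{Nt(q^2D_{\max}-\bar r)}Z(q^2t),\qquad \Psi(q)=q^2D_{\max}-\bar r+q^2f .\tag{4}$$

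As a function of $\kappa=q^{-2}$, the quantity $f$ is convex and nondecreasing. It is positive for large $\kappa$, as the trial function $1$ shows. This gives the critical point $q_{\rm c}=\kappa_{\rm c}^{-1/2}$, and differentiating (4) yields

$$y_+-y_-=\frac2{q_{\rm c}}\,f'(\kappa_{\rm c}^+).\tag{5}$$

### 2.2 Summing over the private clocks

Let $u=r/q^2$ and $u_s=1/G(s)$. Define

$$b_i=\epsilon_i-uP_i,\qquad b_S=\sum_{i\in S}b_i,\qquad \varphi_u(h)=\langle1,e^{-hb_i}1\rangle,$$

so that $H=-b_V+\sum_{|e|\ge2}z_eP_e$. By the spectral theorem, $\varphi_u$ is positive and log-convex, with $\varphi_u(0)=1$. The edge behaviour of $W$ gives $\varphi_0(h)\asymp(1+h)^{-\nu-1}$.

The Cauchy–Schwarz inequality gives $P_i\le G(s)(s+\epsilon_i)$. Together with the rank-one resolvent formula, this shows that for $s\ge0$ and $u<u_s$,

$$s+b_i\ge\Big(1-\frac u{u_s}\Big)(s+\epsilon_i),\qquad \int_0^\infty e^{-sh}\varphi_u(h)\,dh=\frac1{u_s-u}.\tag{6}$$

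The top of the spectrum of $-b_i$, which we call $f_0(u)$, vanishes for $u\le u_0$. For $s>0$ one has $f_0(u_s)=s$, with eigenvector $(s+\epsilon_i)^{-1}$.

Since $0\le P_e\le|e|^{-1}\sum_{i\in e}P_i$, we obtain

$$f_0(r/q^2)\le f\le f_0(\bar r/q^2).\tag{7}$$

These bounds pass to thermodynamic limits. They give $q_0\le q_{\rm c}\le q_1$ when $\nu>0$, and $q_{\rm c}=\infty$ when $\nu\le0$ and $r>0$.

### 2.3 Correlation inequalities

Let $\psi_T=e^{TH}1/\|e^{TH}1\|$. For $h\ge0$ and $A,S\subseteq V$, put

$$M(A,S)=\langle\psi_T,P_A\,e^{-hb_S}\psi_T\rangle .$$

In terms of trajectories, the particles in $A$ are forced to switch at the midpoint. The particles in $S$ then evolve for an additional time $h$ with their private clocks only.

**Lemma 1.** *For all subsets of $V$,*

$$Z_AZ_B\le Z_{A\cup B}Z_{A\cap B},\tag{8}$$

$$M(A,S)\,M(A',S')\le M(A\cup A',S\cap S')\,M(A\cap A',S\cup S').\tag{9}$$

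The mechanism is the one by which log-convexity gives positive association for a single renewal process [15]. We use the four functions theorem [16]: if nonnegative functions on $\{0,1\}^n$ satisfy $a_1(x)a_2(x')\le a_3(x\vee x')a_4(x\wedge x')$ for all $x,x'$, then $(\sum a_1)(\sum a_2)\le(\sum a_3)(\sum a_4)$.

*Proof.* All operators are bounded, so in norm

$$e^{TH}=\lim_{k\to\infty}\Big[e^{-Tb_V/k}\prod_{|e|\ge2}\big(1+Tz_eP_e/k\big)\Big]^k .$$

Insert this approximation twice in $\langle1,e^{TH}P_Ae^{-hb_S}e^{TH}1\rangle$ and expand. Each term is indexed by binary variables recording which factors $P_e$ are present. Regard $\mathbf 1_{i\in A}$ and $\mathbf 1_{i\notin S}$ as further binary variables.

Apart from the factors $Tz_e/k$, each of which involves one variable, a term is a product over particles. For particle $i$, the projections that are present cut its time axis into intervals. Since $P_i$ projects onto the constants, the factor of particle $i$ is the product of $\varphi_u$ over the lengths of these intervals.

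Adding a projection that splits an interval into lengths $s,s'\ge0$ multiplies this factor by

$$\frac{\varphi_u(s)\varphi_u(s')}{\varphi_u(s+s')}.$$

By log-convexity, the ratio is nonincreasing in $s$ and in $s'$. Turning on any other variable either adds a cut or removes the additional time $h$, so it cannot increase $s$ or $s'$. Among any two variables affecting particle $i$, at least one is a projection. Hence the logarithm of each term has increasing differences in every pair of variables, and is therefore supermodular. The four functions theorem and the limit $k\to\infty$ give (9).

Now take the same expansion for $Z(T)$ and keep only the terms whose shared clocks lie inside $A$. Their sum tends to $Z_A(T)\varphi_u(T)^{N-|A|}$. The join of a term inside $A$ and a term inside $B$ lies inside $A\cup B$, and their meet lies inside $A\cap B$. The four functions theorem gives (8), since the powers of $\varphi_u(T)$ cancel. ∎

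We exploit homogeneity through a symmetrized form of Shapley's bound for convex games [17].

**Lemma 2.** *Let $\omega$ be a supermodular function on the subsets of $V$, invariant under a transitive group, with $\omega(\emptyset)=0$. Then $\omega(S)\le\frac{|S|}N\omega(V)$.*

*Proof.* Number the particles, and put $d_i=\omega(\{1,\dots,i\})-\omega(\{1,\dots,i-1\})$. Adding the elements of $S$ in increasing order gives $\omega(S)\le\sum_{i\in S}d_i$. Average this inequality over the images of $S$ under the group. Each $i$ occurs with frequency $|S|/N$, and $\sum_id_i=\omega(V)$. ∎

Define $U(h)=M(\emptyset,V)^{1/N}$. Lemma 2, applied to $\log Z_A$, $\log M(A,\emptyset)$ and $\log M(\emptyset,S)$, gives

$$F_A\le|A|f,\qquad \|P_i\psi_T\|^{2N}\le\langle1,\psi_T\rangle^2,\qquad M(\emptyset,S)\le U(h)^{|S|}.\tag{10}$$

Taking $A'=S'=\emptyset$ in (9), we also get

$$M(A,S)\le\|P_A\psi_T\|^2\,U(h)^{|S|}.\tag{11}$$

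## 3. Many-body BBP transition for the scaled cumulant-generating function

In this section we prove Theorem 1. Fix $q<q_{\rm c}$, so that $f>0$.

### 3.1 Ringing rates as overlaps

By convexity, $\langle\psi_T,H\psi_T\rangle=(\log Z)'(2T)\to F$. Since $F-H$ is bounded and nonnegative, it follows that $(F-H)\psi_T\to0$. Homogeneity gives

$$\langle\psi_T,H\psi_T\rangle\le\sum_ez_e\|P_e\psi_T\|^2\le N\bar rq^{-2}\|P_i\psi_T\|^2 .$$

By the second bound in (10), $\langle1,\psi_T\rangle$ therefore stays bounded away from zero. Any weak limit point of $\psi_T$ is thus an eigenvector for $F$ that is not orthogonal to $1$.

The spectral theorem now shows that $\psi_T$ converges in norm to a unit eigenvector $\psi\ge0$. The intensity of the clock $e$ at the midpoint is $r_e\langle\psi_T,P_e\psi_T\rangle$, with $T=q^2t$. Hence

$$\chi_e=\|P_e\psi\|^2\ge\langle1,\psi\rangle^2>0 .$$

From now on $M$ and $U$ are defined with $\psi$ in place of $\psi_T$. The bounds (10) and (11) remain valid.

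### 3.2 The secular inequality

Put $u_{\rm eff}=r_{\rm eff}/q^2\ge u$. By (4), inequality (2) says that $u_{\rm eff}\ge u_f=1/G(f)$. We may therefore assume $u<u_f$. Then $f+b_i$ is bounded below by a positive constant, by (6), so

$$e^{-fh}U(h)\to0\quad\text{as }h\to\infty .\tag{12}$$

The eigenvalue equation reads $(Nf+b_V)\psi=\sum_{|e|\ge2}z_eP_e\psi$. Its scalar product with $e^{-hb_V}\psi$ is

$$NU^{N-1}(fU-U')=\sum_{|e|\ge2}z_e\,M(e,V).\tag{13}$$

We bound $M(e,V)$ in two ways. First, (11) gives

$$M(e,V)\le\chi_e\,U^N .\tag{14}$$

Second, we have $P_e\,e^{-hb_V}P_e=\varphi_u(h)^{|e|}P_e\,e^{-hb_{V\setminus e}}$. The Cauchy–Schwarz inequality for the positive operator $e^{-hb_V}$, followed by (11), gives

$$M(e,V)\le\big[\varphi_u^{|e|}\,M(e,V\setminus e)\big]^{1/2}U^{N/2}\le\chi_e^{1/2}\Big(\frac{\varphi_u}U\Big)^{|e|/2}U^N .\tag{15}$$

Since $|e|\ge2$, we may take the geometric mean of (14) and (15) with weights $1-2/|e|$ and $2/|e|$. The result is

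$$M(e,V)\le\chi_e^{1-1/|e|}\,\varphi_u\,U^{N-1}.$$

On inserting this in (13), all dependence on $N$ cancels:

$$fU-U'\le(u_{\rm eff}-u)\,\varphi_u .$$

Multiply by $e^{-fh}$ and integrate over $h\ge0$. Using $U(0)=1$, (12) and (6), we find

$$1\le\frac{u_{\rm eff}-u}{u_f-u}.$$

This proves (2).

### 3.3 The jump

Let $\nu>0$ and $q_0<q<q_{\rm c}$. Write $\chi=\|P_i\psi\|^2$, and let $\bar\chi$ be the average of $\chi_e$ over the shared clocks, weighted by $r_e$. Then $\bar\chi\le\chi\le1$.

For a shared clock, $\chi_e^{1-1/|e|}\le\chi_e^{1/2}$. So (2) and Jensen's inequality give $q^2\le r_{\rm eff}G(0)\le q_0^2+(q_1^2-q_0^2)\bar\chi^{1/2}$, that is,

$$\chi\ge\bar\chi\ge\left(\frac{q^2-q_0^2}{q_1^2-q_0^2}\right)^2.\tag{16}$$

Use $\psi$ as a trial function at any $\kappa'>\kappa=q^{-2}$. This gives

$$f(\kappa')\ge f(\kappa)+(\kappa'-\kappa)\frac1N\sum_er_e\chi_e\ge(\kappa'-\kappa)\,\bar r\left(\frac{q^2-q_0^2}{q_1^2-q_0^2}\right)^2.$$

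The resulting bound on $f(\kappa')$ passes to a thermodynamic limit, because if the limiting $f(\kappa)$ is positive, so is $f(\kappa)$ for all large $N$. Letting $q\uparrow q_{\rm c}$ and using (5) proves (3). ∎

## 4. Phase diagram and weak sharing

We now prove Theorem 2. Regard $f=f(u,v)$ as a function of $u=r/q^2$ and $v=g/q^2$. It is convex, Lipschitz and nondecreasing in each variable, with $f(u,0)=f_0(u)$. These properties pass to thermodynamic limits.

For $0<\nu<1$ and $0<s\le1$, the edge behaviour of $W$ gives

$$u_s-u_0\asymp s^\nu,\qquad |G'(s)|\asymp s^{\nu-1}.\tag{17}$$

### 4.1 Two solvable comparisons

Let $u=u_0-\delta$ with $\delta\ge0$.

**One shared clock.** For $|e|=m$, let $\Lambda(u,v)$ be the top of the spectrum of $-b_e+vP_e$. On the variables in $e$, this is a rank-one perturbation of a nonpositive operator. Hence $\Lambda>0$ exactly when $v\int_0^\infty\varphi_u^m>1$, and in that case

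$$v\int_0^\infty e^{-\Lambda h}\varphi_u(h)^m\,dh=1 .\tag{18}$$

We have $H=\sum_eJ_e(-b_e+vP_e)$ and $\sum_eJ_e=N/m$. This gives the upper bound in

$$\frac1m\Lambda\big(u,v\max_eJ_e\big)\le f(u,v)\le\frac1m\Lambda(u,v).\tag{19}$$

The lower bound is the inequality $F_e\le mf$ from (10).

Since $\varphi_u$ is nonincreasing, its Laplace transform at $s=1/h$ is at least $h\varphi_u(h)/3$. For $\nu<1$, (6) and (17) therefore give

$$\varphi_u(h)\le\frac C{h(\delta+h^{-\nu})}\qquad(h\ge1),\tag{20}$$

while $\varphi_u\le1$ everywhere.

**Product states.** Take the trial function $\prod_i(s+\epsilon_i)^{-1}$. Its one-particle overlap is $\rho_s=G(s)^2/|G'(s)|$, and it gives

$$f(u,v)\ge s-(u_s-u)\rho_s+\frac vm\rho_s^m .$$

For $\nu<1$ and $s\le1$, (17) and the identity $(m-1)(1-\nu)=\nu-\beta$ turn this into

$$f(u,v)\ge\rho_s\big[c\,v\,s^{\nu-\beta}-Cs^\nu-\delta\big].\tag{21}$$

If $\nu\ge1$, the upper bounds in (17) hold with $\nu$ replaced by any $\nu'\in(0,1)$. So does (21), with the corresponding value of $\beta$.

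### 4.2 The threshold

Define $v_*=\sup\{v:f(u_0,v)=0\}$ and $g_*=q_0^2v_*$. These are finite because $f\ge v/m-D_{\max}$.

**Part (a).** If $g>g_*$, then $f>0$ at $q=q_0$. By continuity $q_{\rm c}>q_0$, and Theorem 1 applies.

**Part (c).** If $\nu<1-1/m$, then $\int\varphi_{u_0}^m<\infty$ by (20), so $v_*>0$ by (19).

If $\nu>1-1/m$, we can use (21) with $\beta>0$ and $\delta=0$. Its right side is positive for small $s$, so $v_*=0$.

Let $\nu=1-1/m$, and suppose that $\varphi_{u_0}\in L^m$. Hölder's inequality would give, for every $R$,

$$\int_0^\infty e^{-sh}\varphi_{u_0}\,dh\le R+s^{-\nu}\Big(\int_R^\infty\varphi_{u_0}^m\Big)^{1/m}.$$

The left side would then be $o(s^{-\nu})$ as $s\downarrow0$, contrary to (6) and (17). Hence $\Lambda(u_0,v)>0$ for all $v>0$, and the lower bound in (19) completes the proof.

**Part (b).** Let $g<g_*$. Then $\nu<1$ by part (c), and $f=0$ for $q\ge q_0$ by monotonicity. Choose $\lambda<1$ such that $v\le\lambda v_*$ for $q$ near $q_0$. Convexity and $f(u_0,v_*)=0$ give, for $q$ slightly below $q_0$,

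$$f_0(u)\le f(u,v)\le f(u,\lambda v_*)\le(1-\lambda)\,f_0\Big(u_0+\frac{u-u_0}{1-\lambda}\Big).$$

By (17), both ends are of order $(u-u_0)^{1/\nu}$. In particular $f'(\kappa_{\rm c}^+)=0$.

### 4.3 Exponents at weak sharing

We prove part (d). Since $q_0\le q_{\rm c}\le q_1$, we have $v\asymp g$ throughout the relevant range of $q$.

Choosing $s^\beta$ to be a small multiple of $v$ in (21) shows that $f>0$ when $\delta\le cv^{\nu/\beta}$. In the other direction, integrate the $m$-th power of (20), splitting at $h=\delta^{-1/\nu}$. For small $\delta$ this gives $\int\varphi_u^m\le C\delta^{-\beta/\nu}$. By (19), there is a $C_1$ such that

$$f\big(u_0-C_1v^{\nu/\beta},v\big)=0\quad\text{for small }v.\tag{22}$$

Therefore $q_{\rm c}-q_0\asymp g^{\nu/\beta}$.

Next, (18) and $\varphi_{u_0}(h)\le Ch^{\nu-1}$ give $f(u_0,v)\le Cv^{1/\beta}$. By convexity in $\kappa$,

$$f'(\kappa_{\rm c}^+)\le\frac{f|_{q=q_0}}{q_0^{-2}-q_{\rm c}^{-2}}\le Cg^{(1-\nu)/\beta}.$$

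For the matching lower bound, take $q$ slightly below $q_{\rm c}$, so that $\delta\ge cv^{\nu/\beta}$. Inequality (2) and Jensen's inequality give $u_0\le u+\frac vm\bar\chi^{1-1/m}$. Hence $v\bar\chi\ge cv^{1/\beta}$.

By the variational principle, $(\chi,\bar\chi/m)$ is a subgradient of $f$ at $(u,v)$. In a thermodynamic limit, a subsequential limit of these vectors is a subgradient satisfying the same bound. Compare with the point $(u',2v)$, where $u'=u_0-C_1(2v)^{\nu/\beta}$. There $f$ vanishes by (22), so

$$0\ge-(u-u')\chi+\frac vm\bar\chi .$$

It follows that $\chi\ge cv^{(1-\nu)/\beta}$. The corresponding subgradient in $\kappa$ is at least $r\chi$. Letting $q\uparrow q_{\rm c}$ and using (5) completes the proof of Theorem 2. ∎

## 5. Conditioned trajectories and collective condensation

We now work under the assumptions of Theorem 3. Constants may depend on the protocol, on $W$ and on $y$. Inequalities between functions hold almost everywhere, which suffices because the laws of all states below are absolutely continuous with respect to $W^{\otimes N}$.

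### 5.1 Exact representation

We use the rescaled time $T=q^2t$. A history consists of $n$ rings with their clocks, states $\epsilon^0,\dots,\epsilon^n$, and pauses of lengths $\tau_0+\dots+\tau_n=T$. Expanding $Z(T)$ in powers of $K$ defines a measure on histories,

$$d\mathbb Q=W^{\otimes N}(d\epsilon^0)\prod_{k=1}^nK(\epsilon^{k-1},d\epsilon^k)\;e^{-\mathcal E}\,d\tau_1\cdots d\tau_n,\qquad \mathcal E=\sum_{k=0}^nE(\epsilon^k)\tau_k .$$

Here $\mathcal A=ND_{\max}t-\mathcal E/q^2$. Completing the square in the Gaussian density of $X(t)$ gives, for every $q>0$,

$$p(Nyt,t)=e^{-Nt[qy-\Psi(q)]}\,e^{-FT}\,\mathbb Q[\gamma],\qquad \gamma=\frac{e^{-\Delta^2/(4\mathcal A)}}{\sqrt{4\pi\mathcal A}},\tag{23}$$

where

$$\Delta=Nyt-2q\mathcal A=\frac2q(\mathcal E-n_*),\qquad n_*=\frac{qNt}2(2qD_{\max}-y).$$

The conditional law of the history is $\gamma\,d\mathbb Q/\mathbb Q[\gamma]$.

Either $\mathcal A\ge Nyt/(4q)$ or $\Delta\ge Nyt/2$. In both cases $\mathcal A^{-1/2}e^{-\Delta^2/(8\mathcal A)}\le CT^{-1/2}$. Since also $\mathcal A\le CT$, we get, for large $T$,

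$$\gamma\le CT^{-1/2}e^{-|\mathcal E-n_*|/\sqrt T},\qquad \gamma\ge cT^{-1/2}\ \text{ when }|\mathcal E-n_*|=O(\sqrt T).\tag{24}$$

The main input is a pointwise description of the top eigenvector, proved in Appendix A using Theorem 1. We now normalize this vector by its mean.

**Lemma 3.** *For $0<q\le q_{\rm c}$ there is a $\psi\in L^2$ with $H\psi=F\psi$ and $\langle1,\psi\rangle=1$, such that*

$$w:=K\psi=(F+E)\psi\asymp1 .$$

At $q_{\rm c}$ this says $\psi\asymp1/\sum_i\epsilon_i$. The eigenvector is large only when all diffusivities are close to $D_{\max}$ at once.

Let $\mathbb P$ be the law of the Doob-transformed process [18]. It starts from $\psi\,dW^{\otimes N}$, stays in a state for an exponential time of rate $F+E$, and then jumps with the kernel

$$\Pi(\epsilon,d\epsilon')=K(\epsilon,d\epsilon')\,\psi(\epsilon')/w(\epsilon).$$

Since $\psi\ge c$, we have

$$e^{-FT}d\mathbb Q=\psi(\epsilon^n)^{-1}d\mathbb P\le C\,d\mathbb P .\tag{25}$$

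Moreover $\Pi\ge cK$, and $K^N\ge cP_V$ as kernels, because $V$ can be covered by $N$ clocks. Thus $\Pi^N(\epsilon,\cdot)\ge cW^{\otimes N}$. This is Doeblin's condition, so the jump chain mixes exponentially fast, uniformly in its starting point.

### 5.2 Fluid phase

For $q<q_{\rm c}$ we have $F>0$, so $\psi\asymp1$ and the jump rates under $\mathbb P$ are comparable to $K$. The process is reversible and uniformly ergodic, and therefore has a spectral gap. Thus $F$ is an isolated simple eigenvalue and $\Psi$ is analytic on $(0,q_{\rm c})$. Its derivative is given by $N\Psi'(q)=2q(ND_{\max}-\bar E)$, where $\bar E$ is the stationary mean of $E$.

Given $0<y<y_-$, choose $q$ with $\Psi'(q)=y$. Then $n_*=\bar ET$, and exponential mixing gives $\mathbb E_{\mathbb P}(\mathcal E-n_*)^2\le CT$. By (24) and (25), $e^{-FT}\mathbb Q[\gamma]\asymp T^{-1/2}$, and the conditional law is at most $C\,\mathbb P$.

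Under $\mathbb P$, each particle switches at a rate bounded above and below. Its longest run is therefore $O(\log T)$ with probability tending to one. This proves Theorem 3(a).

### 5.3 The critical jump chain

Let $q=q_{\rm c}$, so that $F=0$. Under $\mathbb P$ the holding times are $\tau_k=\xi_k/E(\epsilon^k)$, with independent standard exponentials $\xi_k$. The stationary law of $\Pi$ is proportional to $w\psi\,dW^{\otimes N}$. The stationary mean holding time is thus

$$\mu=\|\psi\|^2/\langle\psi,K\psi\rangle<\infty .$$

We call an event *negligible* if its probability decays faster than every power of $T$, and put $\ell=\lceil\log^2T\rceil$. The next lemma is proved in Appendix B.

**Lemma 4.** *One has $N(y_+-y_-)=2q_{\rm c}/\mu$. Moreover, there is an $\alpha\in(0,1)$ for which the following hold with $L=T^{1-\alpha}$, uniformly in the starting state and in $n=O(T)$.*

*(i) $\mathbb P(\tau_k>R)\le CR^{-\nu}$ for all $k\ge1$ and $R>0$.*

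*(ii) The probability that at least $j$ of $\tau_1,\dots,\tau_n$ exceed $L$ is at most $(CT^{-\alpha})^j$.*

*(iii) For each $\eta>0$, the event $|\sum_{k=1}^n\min(\tau_k,L)-n\mu|>\eta T$ is negligible.*

*(iv) The event that some particle takes part in none of $\ell$ consecutive rings, among the first $n$, is negligible.*

We also need a replacement for the renewal equation. Mark the $k$-th pause of a history with $n$ rings. Because $K$ is symmetric, the history can be read outwards from this pause. Substituting $K(\epsilon,d\epsilon')=\Pi(\epsilon,d\epsilon')\,w(\epsilon)E(\epsilon')/w(\epsilon')$ makes the factors $w$ telescope. For any functional $\Xi\ge0$ we obtain

$$\mathbb Q[\Xi;\,n\text{ rings}]=\int W^{\otimes N}(d\epsilon)\;\mathbb E_\epsilon\Big[\frac{w(\epsilon)^2}{w(\epsilon^0)w(\epsilon^n)}\,e^{-E(\epsilon)\tau_k}\,\Xi;\ \tau_k\ge0\Big].\tag{26}$$

Under $\mathbb E_\epsilon$, two independent copies of the jump chain start from $\epsilon^k=\epsilon$ and make $k$ and $n-k$ steps. They supply all holding times except $\tau_k$, which is defined as $T-\sum_{j\ne k}\tau_j$. By Lemma 3, the ratio of $w$'s lies between two positive constants.

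### 5.4 Coexistence phase

Take $q=q_{\rm c}$ and $y_-<y<y_+$. Lemma 4 gives $n_*=(1-\theta)T/\mu$. In (26) we have

$$\mathcal E=E(\epsilon)\tau_k+\Gamma_n,$$

where $\Gamma_n=\sum_{j\ne k}\xi_j$ is a sum of $n$ independent standard exponentials.

**Lower bound.** Let $|n-n_*|\le\sqrt T$, $0\le k\le n$ and $E(\epsilon)\le1/T$. The last condition has $W^{\otimes N}$-measure at least $cT^{-\nu_N-1}$. By Lemma 4 and Chebyshev's inequality, the following hold together with probability at least $1/2$:

- all unmarked pauses are at most $L$;
- their sum is at most $(1-\theta/2)T$;
- $|\Gamma_n-n|\le2\sqrt n$.

On this event the marked pause is the longest one, so different values of $k$ give disjoint sets of histories. Also $\gamma\ge cT^{-1/2}$ and $E(\epsilon)\tau_k\le1$. Summing over the $\asymp T^{3/2}$ pairs $(n,k)$ gives

$$\mathbb Q[\gamma]\ge cT^{-\nu_N}.\tag{27}$$

**A macroscopic pause is necessary.** Under $\mathbb P$, the number $n$ of rings is a unit-rate Poisson process evaluated at $\mathcal E\le CT$. So the event $|n-\mathcal E|>\ell\sqrt T$ is negligible. By (24) and (25), we may restrict to histories with

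$$|\mathcal E-n_*|\le\ell\sqrt T,\qquad |n-n_*|\le2\ell\sqrt T .\tag{28}$$

In particular $n\le n_1:=\lceil(1-\theta/2)T/\mu\rceil$.

Fix an integer $j>\nu_N/\alpha$ and put $\eta_0=\theta/(8j)$. If all pauses are shorter than $\eta_0T$, then

$$T\le\sum_{k=0}^{n_1}\min(\tau_k,\eta_0T).$$

By Lemma 4(ii) and (iii), outside an event of probability $O(T^{-j\alpha})$, the right side is at most $(1-\theta/4)T+j\eta_0T<T$. Such histories therefore contribute $o(T^{-\nu_N})$ to $\mathbb Q[\gamma]$.

**Upper bound.** In the remaining histories, mark a pause with $\tau_k\ge\eta_0T$. For large $T$, (24) gives

$$e^{-E(\epsilon)\tau_k}\gamma\le CT^{-1/2}\,e^{-\eta_0TE(\epsilon)/2}\,e^{-|\Gamma_n-n_*|/\sqrt T}.\tag{29}$$

The integral of $e^{-\eta_0TE/2}$ is $\varphi_0(\eta_0T/2)^N\le CT^{-\nu_N-1}$. The densities of the $\Gamma_n$ sum to one on $(0,\infty)$, so

$$\sum_{n\ge1}\mathbb E\,e^{-|\Gamma_n-n_*|/\sqrt T}\le2\sqrt T .$$

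For each $n$ there are at most $CT$ values of $k$. Hence $\mathbb Q[\gamma]\le CT^{-\nu_N}$. With (23) and (27), this proves the estimate for the density.

**Structure of the condensate.** Fix $\eta>0$. Call a marked history *bad* if one of its two side chains has a holding time above $L$, or falls in one of the events of Lemma 4(iii) and (iv). Uniformly in $\epsilon$, this has probability $O(T^{-\alpha})$.

Bound the last factor in (29) by one and sum over the range (28). Bad histories contribute at most $C\ell\,T^{-\nu_N-\alpha}$. Histories with $E(\epsilon)>T^{-1/2}$ contribute less than any power of $T$. By (27), both classes have vanishing conditional probability.

In all other histories $|\tau_k-\theta T|\le3\eta T$, and every run not containing the marked pause has length at most $(\ell+1)L=o(T)$. During the marked pause, every $D_i$ equals $D_{\max}-o(1)$.

Given the history and $X(t)$, the displacement of particle $i$ during this pause is Gaussian. Its variance is $O(t)$, and its mean is

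$$\frac{Nyt}{\mathcal A}\,\frac{D_i\tau_k}{q_{\rm c}^2}.$$

By (28), $Nyt/\mathcal A\to2q_{\rm c}$. Since $\eta$ is arbitrary, Theorem 3(b) follows.

### 5.5 Saturated phase

For $y>y_+$ take $q=y/(2D_{\max})>q_{\rm c}$, so that $F=0$ and $n_*=0$. For the same $T$, the measure $\mathbb Q$ is the critical one multiplied by $\lambda^n$, where $\lambda=q_{\rm c}^2/q^2<1$.

Mark the longest pause, which has length at least $T/(n+1)$. By (24) and (26),

$$\mathbb Q[\gamma;\,n\text{ rings}]\le CT^{-1/2}\lambda^n(n+1)\,\varphi_0\Big(\frac T{n+1}\Big)^N\le C\lambda^n(n+1)^{\nu_N+2}\,T^{-\nu_N-3/2}.$$

Histories with no ring and $E\le1/T$ contribute at least $cT^{-\nu_N-3/2}$. This proves the estimate for the density and the tightness of $n$.

Requiring the unmarked pauses to have total length above $R$ multiplies the upper bound by at most $Cn^{1+\nu}R^{-\nu}$, by Lemma 4(i). Summing over $n$ shows that this total length is tight. Theorem 3 is proved. ∎

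## 6. Conclusion and outlook

For one switching diffusion, the order of the dynamical transition is decided by the edge exponent alone. With shared clocks there is a second mechanism. For $\nu>0$ and any homogeneous protocol, a fluid phase beyond $q_0$ must keep the ringing rates above the explicit level (16), whatever the size of the system. It therefore ends discontinuously. In a finite connected system, the resulting coexistence phase consists of a single pause common to all particles, surrounded by a critical fluid.

Several questions remain open. Theorem 2 does not decide the order at $g=g_*>0$. Theorem 3 takes $t\to\infty$ at fixed $N$ and determines prefactors only up to constants. When $N$ grows with $t$, a condensate could be confined in space as well as in time, and its shape is unknown. Finally, homogeneity is essential in Lemma 2, so protocols with random rates require a different argument.

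## Appendix A. Bounds on the top eigenvector

We prove Lemma 3, first for $q=q_{\rm c}$. By (10), $H_A\le0$ for every $A$, so $Z_A$ is nonincreasing and at most one. Call $A$ *bound* if $Z_A(\infty)>0$, and *recurrent* if $\int_0^\infty Z_A=\infty$. Bound sets are recurrent. Singletons are not recurrent, by (6) and $q_{\rm c}>q_0$.

**Step 1: $V$ is the only nonempty bound set.** For $q_0<q<q_{\rm c}$, the spectral theorem and (10) give $Z(T)\ge\chi^N$ for all $T$. By (16), this bound stays away from zero as $q\uparrow q_{\rm c}$. So $V$ is bound.

By (8), $Z_{A\cap B}\ge Z_AZ_B$, so intersections of bound sets are bound. The minimal nonempty bound sets are therefore disjoint, and by homogeneity they partition $V$. Each of them carries a nonzero, nonnegative null vector $\lim_{T\to\infty}e^{TH_A}1$.

Let $\xi$ be the tensor product of these vectors. Then

$$\langle\xi,H\xi\rangle=\sum z_e\|P_e\xi\|^2,$$

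where the sum runs over the clocks that meet more than one part. If there were several parts, connectedness would make this sum positive, contradicting $H\le0$.

**Step 2: a minimal recurrent set is bound.** Let $A$ be a minimal nonempty recurrent set, so $|A|\ge2$. For nonempty $B\subseteq A$, put

$$\Phi=\int_0^Te^{sH_A}1\,ds,\qquad a_B=\|P_B\Phi\|_\infty,\qquad a=\max_Ba_B<\infty .$$

Then $a_A=\int_0^TZ_A\to\infty$. We claim that $a\le C(1+a_A)$, uniformly in $T$.

For $B\subsetneq A$, write $H_A=H_B-E_{A\setminus B}+\sum'z_eP_e$. The primed sum runs over the clocks contained in $A$ but not in $B$. Duhamel's formula, integrated in time, gives the pointwise bound

$$\Phi\le\int_0^\infty e^{sH_B}\Big(1+{\sum}'z_eP_e\Phi\Big)ds,$$

where we dropped the factor $e^{-sE_{A\setminus B}}\le1$. By the symmetry of $H_B$,

$$P_Be^{sH_B}P_e\Phi=P_B\big[(e^{sH_B}1)\,P_e\Phi\big]\le\min\big\{Z_B(s)\,a,\ e^{Cs}a_{B\cup e}\big\}.$$

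By minimality of $A$, the function $Z_B$ is integrable. Use the first bound for large $s$ and the second for the remaining $s$. For every $\eta>0$ this gives

$$a_B\le\eta a+C_\eta\Big(1+\max_{B\subsetneq B'\subseteq A}a_{B'}\Big).$$

By downward induction on $|B|$, for every $\eta>0$ there is a $C'_\eta$ with $a_B\le\eta a+C'_\eta(1+a_A)$ for all $B$. Taking $\eta=1/2$ proves the claim.

Now $H_A\Phi=e^{TH_A}1-1$. Hence $\|H_A\Phi\|\le2$, and

$$E_A\Phi\le1+\sum_{e\subseteq A}z_eP_e\Phi\le C(1+a_A).$$

Since $|A|(\nu+1)>2$, we have $\|1/E_A\|^2=\int_0^\infty s\,\varphi_0(s)^{|A|}ds<\infty$. So $\Phi/a_A$ has a weak limit point $\psi$ as $T\to\infty$, which satisfies

$$H_A\psi=0,\qquad\langle1,\psi\rangle=1,\qquad0\le\psi\le C/E_A .$$

Thus $A$ is bound, and Step 1 forces $A=V$.

**Step 3: bounds on $w$.** From $\psi\le C/E$ and $P_e(1/E)\le G(0)$ we get $w\le C$. From $\psi=K\psi/E\ge cK\psi$, iterated $N$ times, we get $\psi\ge cP_V\psi=c$. Hence $w\ge c$.

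For $q<q_{\rm c}$, repeat Steps 2 and 3 with $A=V$, replacing $H$, $H_B$ and $E$ by $H-F$, $H_B-F$ and $F+E$. Here $e^{-Fs}Z(s)$ is bounded below, by Sec. 3.1. For proper subsets $B$, the function $e^{-Fs}Z_B(s)$ is integrable, because $F_B\le|B|f<F$. These are the only two properties of $A$ that the claim in Step 2 uses. ∎

## Appendix B. Estimates for the critical jump chain

We prove Lemma 4.

**(i)** Since $\psi\le C/E$ and $w\ge c$, from any state

$$\mathbb P(\tau_1>R)\le C\max_eP_e\big(e^{-RE}/E\big)\le C\int_R^\infty\varphi_0\le CR^{-\nu}.$$

The Markov property gives the same bound for every $\tau_k$ with $k\ge1$.

**(ii)** In the stationary state, the corresponding tail is at most $C\int_R^\infty\varphi_0^N\le CR^{-\nu_N}$. Use (i) for the first $\ell$ steps and Doeblin's condition afterwards. This gives

$$\mathbb P\Big(\max_{1\le k\le n}\tau_k>L\Big)\le C\ell L^{-\nu}+CT\big(L^{-\nu_N}+e^{-c\ell}\big).$$

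As $\nu>0$ and $\nu_N>1$, the right side is at most $CT^{-\alpha}$ for small $\alpha$. The strong Markov property at successive exceedances gives (ii).

**(iii)** The first $\ell$ terms sum to at most $\ell L=o(T)$. Split the others into residue classes modulo $\ell$. Each class is within total variation distance $CTe^{-c\ell}$ of an independent stationary sample. In that sample, the truncated variables are bounded by $L$, have variance at most $\mu L$, and have mean $\mu-o(1)$. By Bernstein's inequality, a deviation of $\eta T/(2\ell)$ in one class has probability at most $2e^{-cT/(\ell L)}$. A union bound over the classes gives (iii).

**(iv)** At each step, the clock $e$ is chosen with probability $z_eP_e\psi/w\ge cz_e$. The event in (iv) therefore has probability at most $CT(1-c)^\ell$.

**The critical slope.** Let $\tilde F(\lambda)=\sup\operatorname{spec}(-E+\lambda K)$, with $K$ taken at $q_{\rm c}$. By (5), $N(y_+-y_-)=2q_{\rm c}\tilde F'(1^+)$. The trial function $\psi$ gives $\tilde F'(1^+)\ge1/\mu$.

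For the reverse inequality, expand in powers of $K$. For $\sigma>0$,

$$\int_0^\infty e^{-\sigma T}\langle1,e^{T(-E+\lambda K)}1\rangle\,dT=\sum_{n\ge0}\lambda^n\,\mathbb E_{\mathbb P}\Big[\frac{e^{-\sigma(\tau_0+\dots+\tau_n)}}{w(\epsilon^n)}\Big].$$

Fix $0<\mu'<\mu''<\mu$. By uniform ergodicity, there are $R$ and $n_0$ such that $\sum_{k=1}^{n_0}\min(\tau_k,R)$ has mean at least $n_0\mu''$ from every state. This sum is bounded. Hence, for small $\sigma$ and from every state,

$$\mathbb E\,e^{-\sigma(\tau_1+\dots+\tau_{n_0})}\le e^{-\sigma n_0\mu'}.$$

The series therefore converges when $\log\lambda<\sigma\mu'$. This gives $\tilde F(\lambda)\le(\log\lambda)/\mu'$ for $\lambda$ slightly above $1$. Letting $\mu'\uparrow\mu$ yields $\tilde F'(1^+)=1/\mu$. ∎
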